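# Smoothness at the Minimizer Suffices in Derivative-free Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a convex function of $d$ variables from $T$ noisy values. The optimal error $(d^2/T)^{(\beta-1)/\beta}$ is known to be attainable when the function is strongly convex and has Hölder smoothness $\beta>2$ everywhere. We attain it when the function has a nondegenerate Taylor expansion of order $\beta$ at the minimizer alone. Such a function may fail to be differentiable in every neighborhood of the minimizer. We also determine the dependence on $\beta$: for $\beta\ge3$ and large $T/d^2$, our upper and lower bounds differ by a numerical constant, on both the new class and the classical one. The algorithm uses past observations to steer its random perturbations. We prove that methods whose perturbations are drawn in advance can lose a polynomial factor in the dimension.

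## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be convex, with minimizer $x^*$ over a convex compact set $\Theta$. We may query $T$ points of $\mathbb R^d$ sequentially, and each query returns the value of $f$ plus noise.

Akhavan, Pontil and Tsybakov [1] studied this problem for $\alpha$-strongly convex functions with a Lipschitz gradient and a Taylor expansion of order $\beta$ at every point. They bounded the optimization error of the kernel method of [16,5] by a multiple of $d^2\alpha^{-1}T^{-(\beta-1)/\beta}$, and gave a lower bound with $d$ in place of $d^2$. The factor $d^2$ was reduced to $d^{2-1/\beta}$ in [2,15], and to $d^{2-2/\beta}$ in [3] under a Hölder condition on the derivatives. Zhang et al. [19] and Loginov et al. [13] recently proved that this last factor is optimal.

All these results impose higher order smoothness throughout the region explored, and the matching bounds leave the dependence on $\beta$ unspecified. Two questions remain.

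- (a) Is the optimal rate attainable if smoothness and curvature are assumed only at $x^*$?
- (b) How does the minimax risk depend on $\beta$?

The difficulty in (a) is the dimension. A Taylor remainder of size $h^\beta$ on a ball of radius $h$ can change steeply across an equator, where almost all random perturbations fall. It can then bias a gradient estimate by far more than $h^{\beta-1}$.

Algorithm 1 moves the perturbations away from such places without knowing where they are. It uses weights $c_k$ and nodes $s_k$ that extract the linear part of a polynomial, and compares the functions

$$\psi_j(v)=\frac1{h_j}\sum_{k=1}^{2\ell}c_kf(x+s_kh_jv)$$

at consecutive radii $h_j$. Each comparison tilts one step of a random walk. The parameters are specified in Section 2.

> **Algorithm 1: Gradient estimation with steered perturbations**
>
> **Input:** a point $x$ and a budget $N$. Set $w_{j,0}=0$ for $1\le j\le J$.
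>
> **Design.** For $t=0,\dots,n-1$:
>
> 1. Draw $\zeta\sim\mathcal N(0,I/d)$ and a level $i$ with probabilities $(p_j)$. Use $8\ell$ queries to form the noisy version $U$ of
> $$\frac{\psi_i(w_{i,t}+\rho_t\zeta)-\psi_i(w_{i,t}-\rho_t\zeta)}2-\frac{\psi_{i+1}(w_{i+1,t}+\rho_t\zeta)-\psi_{i+1}(w_{i+1,t}-\rho_t\zeta)}2.$$
> 2. Draw $\varepsilon_i\in\{-1,1\}$ with mean $-\sin(\tau_iU)$. Set $\varepsilon_j=1$ for $j\ne i$.
> 3. For every $j$, set $w_{j,t+1}=w_{j,t}+\varepsilon_j\zeta/\sqrt n$. Reset it to $0$ if its norm exceeds $1$.
>
> **Estimation.** Repeat $\lfloor N/4\rfloor$ times:
>
> 4. Draw $t$ uniformly in $\{0,\dots,n-1\}$, $k$ with probability $|c_k|/\ell$, and $\zeta\sim\mathcal N(0,I/d)$.
> 5. Observe $y,y'$ at $x+s_kh(w_{1,t}\pm\rho_t\zeta)$ and form $\frac{d\ell\operatorname{sign}(c_k)}{2h\rho_t}(y-y')\zeta$.
>
> **Return** the average $\hat g$ of these vectors.
>
> If $d<\beta$, skip the design and use $w_{1,t}=0$, $\rho_t=1$ and $\zeta$ uniform on the unit sphere.

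**Contributions.**

**i)** We attain the error $\alpha^{-1}L^{2/\beta}(d^2\sigma^2/T)^{(\beta-1)/\beta}$ for convex functions of polynomial growth with an expansion at $x^*$ only. Here $\alpha$ bounds the curvature at $x^*$ from below, $L$ is the constant of the remainder, and $\sigma$ is the noise level. Neither global strong convexity nor a Lipschitz gradient is needed (Theorem 3.1).

**ii)** For $\beta\ge3$, the minimax risk is $\beta^2$ times this quantity, up to numerical constants. This sharpens the known bounds on the class of [1] as well (Theorem 4.1).

**iii)** On the new class, every method with perturbations drawn in advance loses a factor of up to $(d/\log T)^{1/\beta}$ in cumulative regret (Theorem 4.2). Hence no new analysis or tuning of the kernel method could give our regret bound.

**Notation.** Norms are Euclidean, or operator norms for multilinear forms. The integer $\ell$ is the largest one below $\beta>2$. Numerical constants are written $C$. The letters $A,A_0,A_1$ denote constants depending only on the parameters $\alpha,\beta,L,\sigma,G,B,r_0$ of Section 2, and never on $d$, $T$ or $f$. Both $C$ and $A$ may change between occurrences. We put

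$$\phi_N=L^{1/\beta}\Big(\frac{d\sigma}{\sqrt N}\Big)^{\frac{\beta-1}\beta},\qquad \Lambda_\beta=\beta+(\beta-2)^{-5/2},\qquad \nu=\min\Big(1,\frac\beta2-1\Big).$$

**Organization.** Section 2 gives the assumptions and the guarantee for Algorithm 1. Sections 3 and 4 state the upper and lower bounds, and Section 5 compares them with earlier work. Complete proofs are in Appendices A and B.

## 2 Preliminaries

Queries are made in rounds. In each round the algorithm draws fresh random variables and selects a fixed number of points.

**Assumption 2.1.** Given the past, the noises of a round are independent of the variables drawn in that round and have second moments at most $\sigma^2$, where $\sigma>0$.

This is the conditional form of the noise assumption in [1]. The noises may be deterministic, dependent or biased.

Let $\Theta$ have diameter at most $B$, and fix $G>0$ and $0<r_0\le1$.

**Assumption 2.2.** The function $f$ is convex, and its subgradients at any $x\in\mathbb R^d$ have norm at most $G(1+\|x-x^*\|)^\beta$. There is a polynomial $P$ of degree at most $\ell$, with $\nabla^2P(0)\succeq\alpha I$, such that

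$$|f(x^*+v)-P(v)|\le L\|v\|^\beta\qquad\text{for }\|v\|\le r_0. \tag{1}$$

We denote this class by $\mathcal F^*_{\alpha,\beta}(L)$, where $\alpha,L>0$. With $G$ suitably enlarged, it contains the class of [1, Theorem 3.1], whose Hölder condition we read on all of $\mathbb R^d$ since queries leave $\Theta$. It also contains

$$\frac\alpha2\|x-x^*\|^2+L\Big(\max_i\langle a_i,x-x^*\rangle\Big)_+^\beta$$

for any finite family of unit vectors $a_i$. Such functions generally have kinks arbitrarily close to $x^*$.

For $1\le k\le2\ell$, set

$$\vartheta_k=\frac{(2k-1)\pi}{2\ell},\qquad s_k=\sin\vartheta_k,\qquad c_k=\frac{(-1)^{k+1}}{4\ell\sin^2(\vartheta_k/2)}.$$

The interpolation formula of M. Riesz [20, Ch. X] states that $S'(0)=\sum_kc_kS(\vartheta_k)$ for trigonometric polynomials $S$ of degree at most $\ell$, and that $\sum_k|c_k|=\ell$. Taking $S=p\circ\sin$ gives

$$\sum_kc_kp(s_k)=p'(0)\quad\text{for every polynomial }p\text{ of degree at most }\ell. \tag{2}$$

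The remaining parameters of Algorithm 1 are

$$h=c_0\Big(\frac{d\sigma}{L\sqrt N}\Big)^{1/\beta},\quad h_j=2^{1-j}h,\quad n=\Big\lfloor\frac N{16\ell}\Big\rfloor,\quad \rho_t=\sqrt{2-\frac tn},\quad \tau_j=\frac{h_j}{3\ell\sigma j},$$

where $c_0$ is a small numerical constant. The index $J$ is the first with $h_J\le h^{\beta-1}$, and $p_j$ is proportional to $j^{-2}$ on $\{1,\dots,J-1\}$.

Write $R(v)=f(x^*+v)-P(v)$, and let $q(x)$ be the second order Taylor polynomial of $P(x-x^*)$ at $x^*$. Bounds on gradients are understood almost everywhere.

**Lemma 2.3.** *Let $f\in\mathcal F^*_{\alpha,\beta}(L)$.*

*(i) For all $v$, we have $|R(v)|\le L\|v\|^\beta+A\|v\|^{\beta+1}$ and $\|\nabla R(v)\|\le A(\|v\|^{\beta/2}+\|v\|^\beta)$.*

*(ii) The derivatives of $P$ at $0$ of orders $1,\dots,\ell$ have norm at most $A_1$. For $\|x-x^*\|\le1$,*

$$|f(x)-q(x)|\le A\|x-x^*\|^{2+\nu},\qquad \|\nabla f(x)-\nabla q(x)\|\le A\|x-x^*\|^{1+\nu}.$$

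*(iii) For $x\in\Theta$, we have $q(x)-q(x^*)\ge\frac\alpha2\|x-x^*\|^2$ and $f(x)-f(x^*)\ge\|x-x^*\|^2/A$.*

The gradient of the remainder is thus only of order $h^{\beta/2}$ at radius $h$. The next lemma, our main tool, shows that Algorithm 1 performs as if it were of order $h^{\beta-1}$.

**Lemma 2.4.** *Let Assumptions 2.1 and 2.2 hold. If $N\ge A_0d^2$ and $e=\|x-x^*\|\le1$, then, conditionally on all earlier rounds,*

$$\big(\mathbb E\|\hat g-\nabla q(x)\|^2\big)^{1/2}\le C\Lambda_\beta\phi_N+A(h+e)^{\nu^2/4}e.$$

## 3 Upper bounds

Let $\delta=d^2/T$, $K=\delta^{-1/4}$ and $r=3\delta^{-\eta}\phi_T$, where $\eta\in(0,1/8)$ is a small number depending only on $\beta$.

> **Algorithm 2: Minimization**
>
> 1. Use $T/3$ queries to compute the pilot point $\tilde x$ of Lemma A.2. Let $\tilde\Theta=\{x\in\Theta:\|x-\tilde x\|\le r\}$.
> 2. Run Algorithm 1 at $\tilde x$ with $N=\lfloor T/3\rfloor$, and call the result $\tilde g$.
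> 3. Set $x_1=\tilde x$. For $t=1,\dots,\lfloor T/6\rfloor$, draw a fair sign $\varepsilon_t$ and $\zeta_t$ uniform on the unit sphere. Observe $y_t,y_t'$ at $\tilde x+\varepsilon_tK(x_t-\tilde x)\pm\zeta_t/K$, and set
> $$G_t=\tilde g+\frac{d\varepsilon_t}2(y_t-y'_t)\zeta_t,\qquad x_{t+1}=\operatorname{Proj}_{\tilde\Theta}\Big(x_t-\frac{4G_t}{\alpha(t+1)}\Big).$$
>
> **Return** the average $\hat x_T$ of the $x_t$ with weights proportional to $t$.

**Theorem 3.1 (Optimization error).** *Let Assumptions 2.1 and 2.2 hold. For all $d\ge1$ and $T\ge A_0d^2$, Algorithm 2 satisfies*

$$\mathbb E[f(\hat x_T)-f(x^*)]\le C\big(\beta^2+(\beta-2)^{-5}\big)\,\frac{L^{2/\beta}}\alpha\Big(\frac{d^2\sigma^2}T\Big)^{\frac{\beta-1}\beta}.$$

**Proof sketch.** By (2), each $\psi_j$ is the same linear function plus a small remainder. We track the Gaussian average of this remainder around $w_{j,t}$. The variance lost by $\rho_t\zeta$ equals the variance gained by the walk, so an untilted step leaves this average unchanged in expectation. A tilted step decreases it whenever level $j$ is more biased than level $j+1$. The remainder is small, so this cannot happen often. Summing over levels gives Lemma 2.4. Step 3 of Algorithm 2 is then a Newton step, in which the dilation by $K$ makes Hessian-vector products cheap to estimate. ∎

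The minimizer may lie on the boundary of $\Theta$. Unconstrained minimization is covered whenever a ball containing $x^*$ is known.

As in [1], cumulative regret is measured at recommended points $x_t$, which may differ from the query points. Run Algorithm 2 with budgets $1,2,4,\dots$, returning any point of $\Theta$ when the budget is below $A_0d^2$. Let $x_t$ be the latest output before query $t$, with $x_1\in\Theta$ arbitrary.

**Corollary 3.2 (Cumulative regret).** *Under the same assumptions, for every $T$,*

$$\sum_{t=1}^T\mathbb E[f(x_t)-f(x^*)]\le Ad^2+\frac{C\beta\Lambda_\beta^2}\alpha L^{2/\beta}(d\sigma)^{2-2/\beta}T^{1/\beta}.$$

## 4 Lower bounds

In this section $\Theta$ is the unit ball, $G\ge2\alpha$, and the noises are independent $\mathcal N(0,\sigma^2)$ variables.

Let $\mathcal F'$ consist of the $\alpha$-strongly convex functions with $2\alpha$-Lipschitz gradient that attain their global minimum in $\Theta$ and satisfy (1) at every base point, for all $v$. This is a subclass both of the class of [1] and of $\mathcal F^*_{\alpha,\beta}(L)$.

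**Theorem 4.1.** *For $T\ge A_0d^2$, any sequential randomized strategy with $T$ queries and any estimator $\hat x_T$ satisfy*

$$\sup_{f\in\mathcal F'}\mathbb E[f(\hat x_T)-f(x^*)]\ge\frac{\beta^2}{2048}\,\frac{L^{2/\beta}}\alpha\Big(\frac{d^2\sigma^2}T\Big)^{\frac{\beta-1}\beta}.$$

For $\beta\ge3$ and $T\ge A_0d^2$, the minimax risk on every class between $\mathcal F'$ and $\mathcal F^*_{\alpha,\beta}(L)$ is therefore $\beta^2\phi_T^2/\alpha$, up to numerical constants.

We say that a strategy has *passive perturbations* if it queries $x_t+\Delta_t$, where the random sequence $(\Delta_t)$ is generated before any observation. The points $x_t\in\Theta$ may depend arbitrarily on this sequence and on past observations. The algorithm of [1] has this form for any kernel, radii and step sizes, with each iterate listed twice.

**Theorem 4.2.** *For $T\ge A_0d^2$, any strategy with passive perturbations satisfies*

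$$\sup_{f\in\mathcal F^*_{\alpha,\beta}(L)}\sum_{t=1}^T\mathbb E[f(x_t)-f(x^*)]\ge\frac1A\min\Big\{\Big(\frac T{d^2}\Big)^{\frac{\beta-2}{\beta+2}},\frac d{\log T}\Big\}^{1/\beta}d^{2-2/\beta}T^{1/\beta}.$$

*This remains true if $f$ must also be $\alpha$-strongly convex with $2\alpha$-Lipschitz gradient.*

For example, when $\beta=3$ and $T=d^7$, this exceeds the bound of Corollary 3.2 by a factor of order $(d/\log d)^{1/3}$.

## 5 Discussion and related work

The exponent of $T$ goes back to [8,16], and asymptotic results in fixed dimension are developed in [6]. Localizing smoothness is natural in fixed dimension. The content of Theorem 3.1 is that it costs nothing as $d$ grows.

The closest upper bounds are those of [3,13,19]. They rely on Hölder control of the derivatives, which (1) does not provide. The bounds of [2,15] control the bias through values of the remainder and carry the factor $d^{2-1/\beta}$. Theorem 4.2 shows that under (1), for large $T$, passive perturbations cannot avoid that factor, apart from a logarithm. Loginov et al. [13] also remove the upper bound on the Hessian, while keeping global Hölder smoothness and strong convexity. Theorem 3.1 covers locally strongly convex functions, an extension suggested in [1].

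Kernel bounds involve $\int K^2$, which is of order $\beta^3$ for the usual Legendre kernels. The constants in [13,19] depend on $\beta$ in an unspecified way. Our lower bounds use the device of [19] of summing the information over all coordinates before applying Assouad's method [18]. Replacing their compactly supported profile by a band-limited one gives the factor $\beta^2$. Hiding a direction near an equator, as in Theorem 4.2, is familiar from approximately convex optimization [17].

The walk in Algorithm 1 borrows two ideas. One is to follow a heat semigroup along a controlled Brownian path, as in [7,11]. The other is to control a walk only through the signs of its steps, as in online discrepancy [4,12]. We are not aware of earlier published use of these ideas to remove the bias of a gradient estimator. The confidence boosting in Lemma A.2 is from [14], and the weighted averaging is from [10].

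The results have the following limits. The threshold $A_0$ is free of $d$ but depends on the other parameters, so we do not settle the regime in which $\alpha$ vanishes quickly with $T$. The parameters are assumed known, and $f$ does not change with time. We need conditional second moments of the noise, whereas [1] needs only unconditional ones. Finally, we do not claim that the term $(\beta-2)^{-5}$ is sharp.

# Supplementary material

Limits and $o(\cdot)$ refer to $N/d^2\to\infty$ or $T/d^2\to\infty$, uniformly in $d$, $f$ and $\Theta$. We take $A_0$ large enough for every statement that requires these ratios to be large.

We use two standard facts. For $\zeta\sim\mathcal N(0,I/d)$, we have $(\mathbb E\|\zeta\|^p)^{1/p}\le\sqrt{1+p/d}$. For $\zeta$ uniform on the unit sphere, $\tilde\zeta$ uniform on the unit ball and $g$ locally Lipschitz, Stokes' formula gives [9]

$$d\,\mathbb E[g(\zeta)\zeta]=\mathbb E\nabla g(\tilde\zeta). \tag{3}$$

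## A Auxiliary results

**Proof of Lemma 2.3.** By Assumption 2.2, $|P(v)-P(0)|\le A$ for $\|v\|\le r_0$. Restrict $P$ to lines through $0$. Equivalence of norms on univariate polynomials of degree at most $\ell$ bounds each nonconstant homogeneous part of $P$ on the unit sphere. Polarization then gives the derivative bounds in (ii), with no dependence on $d$.

These bounds and the growth condition prove (i) for $\|v\|\ge r_0/2$. For $0<\|v\|<r_0/2$, the first inequality is (1). For the second, take $w$ in the direction of $\nabla R(v)$ with $\|w\|=\|v\|^{\beta/2}\le\|v\|$. Since $f$ is convex and $\nabla^2P$ is bounded on the unit ball,

$$\|\nabla R(v)\|\,\|w\|\le R(v+w)-R(v)+A\|w\|^2\le A\|v\|^\beta.$$

This proves (i), and the rest of (ii) follows.

By (1), $f$ is differentiable at $x^*$ with gradient $\nabla q(x^*)$. First order optimality gives the bound on $q$ in (iii). By (ii), $f(x)-f(x^*)\ge\frac\alpha4\|x-x^*\|^2$ for $x\in\Theta$ within distance $1/A$ of $x^*$. Convexity along segments and the bound on the diameter complete (iii). ∎

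### The steered walk

Fix $x$ with $e=\|x-x^*\|\le1$. Put $\theta=\nabla P(x-x^*)$ and $m_j=\max(e,h_j)$. By (2),

$$\psi_j(v)=\langle\theta,v\rangle+D_j(v),\qquad D_j(v)=\frac1{h_j}\sum_kc_kR(x-x^*+s_kh_jv).$$

Lemma 2.3(i) gives

$$\|\nabla D_j(v)\|\le Am_j^{\beta/2}(1+\|v\|)^\beta. \tag{4}$$

If $e\le h$ and $h$ is small, it also gives

$$|D_j(v)|\le b_j(1+\|v\|)^{\beta+1},\qquad b_j=2\ell Lm_j^\beta/h_j. \tag{5}$$

Define the odd functions

$$o_{j,t}(\zeta)=\tfrac12\big[D_j(w_{j,t}+\rho_t\zeta)-D_j(w_{j,t}-\rho_t\zeta)\big].$$

Suppose $d\ge\beta$, and let $\zeta,\zeta'$ be independent $\mathcal N(0,I/d)$ vectors. Set $\gamma_t=1/(\rho_t\sqrt n)$, and consider the Ornstein–Uhlenbeck operator

$$\mathsf T_tg(\zeta)=\mathbb E_{\zeta'}\,g\big(\gamma_t\zeta+\sqrt{1-\gamma_t^2}\,\zeta'\big).$$

On odd functions define $\langle g,g'\rangle_t=(d/\gamma_t)\,\mathbb E_\zeta[g\,\mathsf T_tg']$. If $g_k$ are the Hermite components of $g$, then $\|g\|_t^2=d\sum_{k\text{ odd}}\gamma_t^{k-1}\mathbb Eg_k^2$, so this is an inner product. The first term of the sum and the Gaussian Poincaré inequality give

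$$\|d\,\mathbb E_\zeta[g\zeta]\|^2\le\|g\|_t^2\le d\,\mathbb E_\zeta g^2\le\mathbb E_\zeta\|\nabla g\|^2. \tag{6}$$

For a sequence $g=(g_t)$ of random odd functions, define the norm

$$\mathsf N(g)=\Big(\frac1n\sum_{t=0}^{n-1}\rho_t^{-1}\,\mathbb E\|g_t\|_t^2\Big)^{1/2}.$$

**Lemma A.1.** *If $d\ge\beta$ and $e\le h$, then for $1\le j<J$,*

$$\sqrt{1-\frac1{2j^2}}\;\mathsf N(o_j)\le\mathsf N(o_{j+1})+C^\beta b_j+\Big(\frac{C^\beta b_jd}{p_j\tau_j\sqrt n}\Big)^{1/2}+Ah^\beta.$$

**Proof.** Write $w_t=w_{j,t}$, $p=\beta+1$ and $\lambda=2\cdot6^pb_j$. Let $\mathbb E_t$ denote expectation given the rounds before round $t$. Define

$$\Phi_t(w)=\mathbb E_\zeta D_j(w+\rho_t\zeta),\qquad V_t=\Phi_t(w_t)+\lambda\|w_t\|^2.$$

Since $(\mathbb E\|\zeta\|^p)^{1/p}\le2$, inequality (5) implies $|\Phi_t(w)|\le b_j(4+\|w\|)^p$. In particular $V_0-V_n\le C^\beta b_j$.

*Resets.* Let $w'=w_t+\varepsilon_j\zeta/\sqrt n$. If $\|w'\|>1$, the reset increases the potential by

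$$\Phi_{t+1}(0)-\Phi_{t+1}(w')-\lambda\|w'\|^2\le b_j\Big[4^p+\Big(5+\frac{\|\zeta\|}{\sqrt n}\Big)^p\Big]-\lambda\le6^pb_j\frac{\|\zeta\|^p}{n^{p/2}}.$$

The expectation of the last term is at most $C^\beta b_j/n$.

*One step.* Because $\rho_t^2=\rho_{t+1}^2+1/n$,

$$\Phi_{t+1}(w_t+\zeta/\sqrt n)=\mathsf T_t\big[D_j(w_t+\rho_t\,\cdot)\big](\zeta).$$

The even part of this function has mean $\Phi_t(w_t)$ and is unchanged when $\zeta$ is replaced by $\varepsilon_j\zeta$. Its odd part is $\mathsf T_to_{j,t}$.

Put $l_t(\zeta)=2\lambda\rho_t\langle w_t,\zeta\rangle$, so that $\|l_t\|_t\le3\lambda$. The cross term in $\lambda\|w'\|^2$ equals $\varepsilon_j\mathsf T_tl_t(\zeta)$. Therefore

$$\mathbb E_tV_{t+1}\le V_t+\frac{C^\beta b_j}n+\mathbb E_t\big[\varepsilon_j\,\mathsf T_t(o_{j,t}+l_t)(\zeta)\big]. \tag{7}$$

*The tilt.* The event $i\ne j$ contributes nothing to the last term, since odd functions have mean zero. On the event $i=j$, the terms $\rho_t\langle\theta,\zeta\rangle$ cancel in $U$. Thus $U=\mu(\zeta)+W$, where $\mu=o_{j,t}-o_{j+1,t}$ and $W$ is a fixed linear combination of the noises of the round.

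By Assumption 2.1, $W$ is conditionally independent of $(\zeta,i)$, and $\mathbb E_tW^2\le(3\ell\sigma/h_j)^2$. Hence

$$\kappa_t:=\mathbb E_t\cos(\tau_jW)\in\Big[1-\frac1{2j^2},\,1\Big].$$

Expand $\sin(\tau_jU)$ by the addition formula. The function $\cos(\tau_j\mu)$ is even, so it is orthogonal to odd functions. The last term of (7) therefore equals

$$-p_j\kappa_t\,\mathbb E_\zeta\big[\sin(\tau_j\mu)\,\mathsf T_t(o_{j,t}+l_t)\big].$$

Set

$$E_t=\tau_j^{-1}\sin(\tau_j\mu)-\mu,\qquad a_t=o_{j,t}+l_t,\qquad a_t'=o_{j+1,t}+l_t-E_t.$$

The preceding expression becomes

$$-\frac{p_j\kappa_t\tau_j\gamma_t}d\langle a_t-a_t',a_t\rangle_t\le-\frac{p_j\kappa_t\tau_j}{2d\rho_t\sqrt n}\big(\|a_t\|_t^2-\|a_t'\|_t^2\big).$$

Summing (7) over $t$ and taking expectations yields

$$\Big(1-\frac1{2j^2}\Big)\mathsf N(a)^2\le\mathsf N(a')^2+\frac{C^\beta b_jd}{p_j\tau_j\sqrt n}.$$

Finally, $1-\cos z\le|z|$, together with (4) and (5), gives

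$$\|\nabla E_t\|\le|\tau_j\mu|\,\|\nabla\mu\|\le Ah^\beta(1+\|\zeta\|)^{2\beta+1}.$$

By (6), $\mathsf N(E)\le Ah^\beta$. The triangle inequality for $\mathsf N$ finishes the proof. ∎

**Proof of Lemma 2.4.** Since $\|\theta-\nabla q(x)\|\le Ae^2$, it suffices to bound $\hat g-\theta$.

Given the past, each vector formed in Step 5 has mean $\theta+\mathsf b$, where

$$\mathsf b=\frac1n\sum_{t=0}^{n-1}\frac d{\rho_t}\mathbb E_\zeta[o_{1,t}(\zeta)\zeta]$$

depends only on the design. Its conditional second moment is at most $2d^2\ell^2\sigma^2/h^2+Ad^2$. We have

$$\frac{d\sigma}{h\sqrt N}=\frac{\phi_N}{c_0},\qquad Lh^{\beta-1}=c_0^{\beta-1}\phi_N.$$

Orthogonality of martingale differences gives $\mathbb E\|\hat g-\theta-\mathsf b\|^2\le C\beta^2\phi_N^2/c_0^2$. It remains to bound $\mathsf b$.

*Case 1: $e\ge h^{1+\nu/2}$.* Apply (4), with (6) when $d\ge\beta$ and with (3) otherwise. This gives

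$$\|\mathsf b\|\le Am_1^{1+\nu}\le A(e^\nu+h^{\nu/2})e.$$

*Case 2: $e<h^{1+\nu/2}$ and $d<\beta$.* By (5), $\|\mathsf b\|\le d\,2^{\beta+1}b_1\le C^\beta c_0^{\beta-1}\phi_N$.

*Case 3: $e<h^{1+\nu/2}$ and $d\ge\beta$.* By (6), $\mathbb E\|\mathsf b\|^2\le\mathsf N(o_1)^2$. We have $\prod_{j\ge1}(1-1/(2j^2))>1/6$, $p_j\ge1/(2j^2)$ and $n\ge N/(32\ell)$. Iterating Lemma A.1 gives

$$\frac13\mathsf N(o_1)\le\mathsf N(o_J)+AJh^\beta+\sum_{j<J}\Big[C^\beta b_j+\Big(C^\beta j^3\frac{b_jd\sigma}{h_j\sqrt N}\Big)^{1/2}\Big].$$

Here $J\le A\log(1/h)$ and $h^{\beta-1}/2<h_J\le h^{\beta-1}$. By (4) and (6), the first two terms total at most $Ae^{1+\nu}+o(\phi_N)$.

In the sum, use $b_j\le2\ell L(h_j^{\beta-1}+e^\beta/h_j)$. The terms containing $e$ contribute at most

$$AJe(e/h)^{\beta-1}+AJ^{5/2}e(e/h)^{\beta/2-1}\le Ah^{\nu^2/4}e.$$

The other terms contribute at most

$$C^\beta c_0^{\beta-1}\phi_N+\big(C^\beta c_0^{\beta-2}\big)^{1/2}\phi_N\sum_{j\ge1}j^{3/2}2^{-(j-1)(\beta-2)/2}.$$

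The constant $C$ here and in Case 2 does not depend on $c_0$, so we may take $c_0=1/C$. The series is at most a numerical multiple of $1+(\beta-2)^{-5/2}$. This proves the lemma. ∎

### The pilot point

**Lemma A.2.** *With at most $T/3$ queries one can compute $\tilde x\in\Theta$ such that $\mathbb P(\|\tilde x-x^*\|>r)\le A\delta$.*

**Proof.** Let $k=\lceil2/\eta\rceil$. We perform $k$ runs, each consisting of two stages with budget $T/(6k)$.

The first stage is projected stochastic gradient descent on $\Theta$ with step $\delta^{1/4}/(d\sqrt T)$. It queries $x\pm\delta^{1/4}\zeta$, with $\zeta$ uniform on the sphere, and uses the estimate $d(y-y')\zeta/(2\delta^{1/4})$. By (3), this is an unbiased gradient of a convex function within $A\delta^{1/4}$ of $f$ on $\Theta$. Its second moment is at most $Ad^2\delta^{-1/2}$. The standard bound for the average iterate $x_0$ gives $\mathbb E[f(x_0)-f(x^*)]\le A\delta^{1/4}$. By Lemma 2.3(iii) and Markov's inequality, the set

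$$\Theta'=\{x\in\Theta:\|x-x_0\|\le\delta^{1/16}\}$$

contains $x^*$ with probability at least $1-A\delta^{1/8}$.

The second stage makes $m=\lceil\log^2(1/\delta)\rceil$ updates

$$x_{i+1}=\operatorname{Proj}_{\Theta'}(x_i-\hat g_i/A_1),$$

where $\hat g_i$ comes from Algorithm 1 at $x_i$ with $N=\lfloor T/(6km)\rfloor$.

Condition on a first stage for which $x^*\in\Theta'$. With $\nabla q(x_i)$ in place of $\hat g_i$, the update fixes $x^*$ and contracts distances by the factor $1-\alpha/A_1$. By Lemma 2.4, $e_i=(\mathbb E\|x_i-x^*\|^2)^{1/2}$ satisfies

$$e_{i+1}\le\Big(1-\frac\alpha{2A_1}\Big)e_i+A\phi_T\log(1/\delta).$$

Thus $e_m\le A\phi_T\log(1/\delta)$. Given the earlier runs, the probability that $\|x_m-x^*\|>r/3$ is at most

$$A\delta^{1/8}+A\delta^{2\eta}\log^2(1/\delta)\le\delta^\eta.$$

With probability at least $1-2^k\delta^{\eta k/2}\ge1-2^k\delta$, more than half of the outputs lie within $r/3$ of $x^*$. Return an output that has more than $k/2$ outputs within distance $2r/3$, or any output if none does. On the preceding event such an output exists and lies within $r$ of $x^*$. ∎

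## B Proofs

**Proof of Theorem 3.1.** Let $h$ be the radius used in Step 2. Then $h\le A\delta^{1/(2\beta)}$, $K\phi_T\le A\delta^{(\beta-2)/(4\beta)}$ and $\delta=o(\phi_T^2)$. We can therefore fix $\eta$ so small that

$$(h+r)^{\nu^2/4}r=o(\phi_T),\qquad (Kr)^\nu r=o(\phi_T).$$

By Lemma A.2, the event $x^*\notin\tilde\Theta$ contributes at most $A\delta$ to the risk. We now condition on a pilot for which $x^*\in\tilde\Theta$. Lemma 2.4 gives

$$\mathbb E\|\tilde g-\nabla q(\tilde x)\|^2\le C\Lambda_\beta^2\phi_T^2.$$

By (3), the conditional mean of $G_t$ is

$$\tilde g+K^{-1}\,\mathbb E_{\varepsilon,\tilde\zeta}\big[\varepsilon\nabla f\big(\tilde x+\varepsilon K(x_t-\tilde x)+\tilde\zeta/K\big)\big].$$

With $q$ in place of $f$, the second term equals $\nabla q(x_t)-\nabla q(\tilde x)$. By Lemma 2.3(ii), this replacement costs at most $AK^{-1}(Kr+K^{-1})^{1+\nu}=o(\phi_T)$. Hence the bias of $G_t$ as an estimate of $\nabla q(x_t)$ is at most

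$$b=\|\tilde g-\nabla q(\tilde x)\|+o(\phi_T).$$

Also $\mathbb E\|G_t\|^2\le Ad^2$.

Put $u_t=\mathbb E\|x_t-x^*\|^2$. Strong convexity of $q$, nonexpansiveness of the projection and the inequality $bz\le b^2/\alpha+\alpha z^2/4$ yield

$$\mathbb E[q(x_t)-q(x^*)]\le\frac\alpha8\big[(t-1)u_t-(t+1)u_{t+1}\big]+\frac{\mathbb Eb^2}\alpha+\frac{Ad^2}{t+1}.$$

Multiply by $t$ and sum. The first term telescopes, and convexity gives

$$\mathbb E[q(\hat x_T)-q(x^*)]\le\frac{\mathbb Eb^2}\alpha+A\delta\le\frac{C\Lambda_\beta^2\phi_T^2}\alpha.$$

Since $\|\hat x_T-x^*\|\le2r=o(1)$, Lemma 2.3(ii) and (iii) imply $f(\hat x_T)-f(x^*)\le2[q(\hat x_T)-q(x^*)]$. ∎

**Proof of Corollary 3.2.** For $t\ge2$, the point $x_t$ comes from a run with budget at least $t/4$. The times $t\le4A_0d^2$ contribute at most $Ad^2$. For the others, use Theorem 3.1 and $\sum_{t\le T}t^{-1+1/\beta}\le\beta T^{1/\beta}$. ∎

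### A reduction common to both lower bounds

Consider $\alpha$-strongly convex functions $f_u$, indexed by $u\in\{\pm d^{-1/2}\}^d$, with global minimizers $\lambda u$ for a common $\lambda\in(0,1]$. Let $u^i$ be $u$ with coordinate $i$ flipped, and let $\mathbf P_u$ be the law of the observations and the randomness of the strategy.

Suppose the average of $\operatorname{TV}(\mathbf P_u,\mathbf P_{u^i})$ over $u$ and $i$ is at most $1/2$. Then any estimator gets at least a quarter of the signs wrong on average. Each wrong sign adds at least $\lambda^2/d$ to its squared error. Therefore

$$2^{-d}\sum_u\mathbb E_u[f_u(\hat x)-\min f_u]\ge\alpha\lambda^2/8. \tag{8}$$

We bound total variation by Pinsker's inequality $\operatorname{TV}\le\sqrt{\operatorname{KL}/2}$. With $z_t$ the query points, the chain rule gives

$$\operatorname{KL}(\mathbf P_u,\mathbf P_{u^i})=\frac1{2\sigma^2}\sum_{t=1}^T\mathbb E_u\big(f_u(z_t)-f_{u^i}(z_t)\big)^2. \tag{9}$$

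**Proof of Theorem 4.1.** Define $a,h>0$ by $ah=d\sigma/(2\sqrt T)$ and $a=\frac12L\,\ell!\,h^{\beta-1}$. Since $\ell!\ge\Gamma(\beta)\ge(\beta/4)^\beta$,

$$a=\tfrac12(\ell!)^{1/\beta}\phi_T\ge\beta\phi_T/8.$$

Both $a$ and $a/h$ are $o(1)$, so we may assume that they are at most $\alpha/2$. Let

$$f_u(x)=\frac{3\alpha}4\|x\|^2-g_u(x),\qquad g_u(x)=a\langle u,x\rangle\frac{\sin(\|x\|/h)}{\|x\|/h}.$$

On any line parametrized at unit speed, $g_u$ is an entire function of exponential type at most $1/h$, bounded by $ah$ on the real axis. Bernstein's inequality for such functions bounds its $k$-th derivative by $ah^{1-k}$. In particular, $\alpha I\preceq\nabla^2f_u\preceq2\alpha I$.

At any base point, the Taylor remainder for an increment of length $s$ is at most

$$\frac{2ah}{\ell!}\min\big\{(s/h)^\ell,(s/h)^{\ell+1}\big\}\le Ls^\beta.$$

By symmetry and $\nabla f_u(0)=-au$, the minimizer is $\lambda u$ for a common $\lambda\in[a/(2\alpha),a/\alpha]$. Thus $f_u\in\mathcal F'$.

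For every $x$,

$$\sum_{i=1}^d\big(f_u(x)-f_{u^i}(x)\big)^2=\frac{4a^2h^2}d\sin^2(\|x\|/h)\le\frac{d\sigma^2}T.$$

By (9), the average divergence is at most $1/2$, and so is the average total variation. Inequality (8) gives a risk of at least $a^2/(32\alpha)\ge\beta^2\phi_T^2/(2048\alpha)$. ∎

**Proof of Theorem 4.2.** Let $\delta=d^2/T$ and

$$\vartheta^2=\max\big\{\delta^{(\beta-2)/(\beta+2)},\ 32\log(8T)/d\big\}.$$

If $\vartheta>1$, the minimum in the theorem is bounded by a numerical constant. The claim then follows from Theorem 4.1 applied to the average of the $x_t$.

Assume $\vartheta\le1$. Set $h=(\vartheta\sqrt\delta)^{1/\beta}$ and $a=c\sqrt\delta/h$, where $c\in(0,1]$ will be small and depend only on the class parameters and $\sigma$. Then

$$ah=c\sqrt\delta,\qquad a\vartheta=ch^{\beta-1},\qquad a\le c\vartheta h,\qquad a^2=c^2\vartheta^{-2/\beta}\delta^{(\beta-1)/\beta}.$$

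It suffices to show that the regret per round is at least $\min(1,1/(18\alpha))\,a^2$.

*The functions.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Define

$$f_u(x)=\frac{3\alpha}4\|x\|^2-a\langle u,x\rangle+R_u(x),$$

$$R_u(x)=a\langle u,x\rangle\,\chi\Big(\frac{\langle u,x\rangle}{\vartheta\|x\|}\Big)\big(1-\chi(\|x\|/h)\big).$$

The function $R_u$ vanishes for $\|x\|\le h$. Elsewhere it is $a\vartheta$ times the product of $\|x\|(1-\chi(\|x\|/h))$ and $y\chi(y)$, where $y=\langle u,x\rangle/(\vartheta\|x\|)$. For $k\le2$, the $k$-th derivatives of these two factors have norms at most $C\|x\|^{1-k}$ and $C(\vartheta\|x\|)^{-k}$. Hence $\|\nabla^2R_u\|\le Ca/(\vartheta h)\le\alpha/2$ for small $c$.

For small $c$, the minimizer is $x^*=2au/(3\alpha)$, and its norm is at most $h/2$. For $\|x\|\ge h$,

$$|R_u(x)|\le2a\vartheta\|x\|\le2c\|x\|^\beta\le L\|x-x^*\|^\beta.$$

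So $f_u$ belongs to the class in the theorem.

*The information in a query.* Let $u$ be uniform. Call $(u,(\Delta_t))$ good if $|\langle u,\Delta_t\rangle|\le\vartheta\|\Delta_t\|/4$ for all $t$. The perturbations are independent of $u$. By Hoeffding's inequality, the pair is good with probability at least $1-2Te^{-d\vartheta^2/32}\ge3/4$.

At a fixed value of $\|z\|$, the function $f_u(z)$ is $Ca$-Lipschitz in $\langle u,z\rangle$. Thus

$$\sum_i\big(f_u(z)-f_{u^i}(z)\big)^2\le Ca^2\|z\|^2/d.$$

The left side vanishes if $\|z\|>2h$ and $|\langle u,z\rangle|\le\vartheta\|z\|/2$, because $2/\sqrt d\le\vartheta/2$.

For a good pair and $z=x_t+\Delta_t$, the inequality $|\langle u,z\rangle|>\vartheta\|z\|/2$ implies

$$\frac\vartheta2\|z\|<\|x_t\|+\frac\vartheta4\big(\|z\|+\|x_t\|\big),$$

and hence $\|z\|\le5\|x_t\|/\vartheta$. For good pairs, every query therefore satisfies

$$\sum_i\big(f_u(z_t)-f_{u^i}(z_t)\big)^2\le\frac{Ca^2}d\Big(h^2+\frac{\|x_t\|^2}{\vartheta^2}\Big).$$

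*Conclusion.* We may assume that the regret per round, averaged over $u$, is at most $a^2$. Strong convexity then gives $T^{-1}\sum_t\mathbb E\|x_t\|^2\le Aa^2$, with $A$ independent of $c$.

Apply (9) conditionally on the perturbations. The divergence times the indicator of a good pair has average at most

$$\frac{ATa^2}{d^2}\Big(h^2+\frac{a^2}{\vartheta^2}\Big)\le Ac^2.$$

The average total variation is thus at most $1/4+Ac\le1/2$ for small $c$. Apply (8) to the average of the $x_t$, with $\lambda=2a/(3\alpha)$. By convexity, the regret per round is at least $a^2/(18\alpha)$. ∎
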